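# Sharp Growth Laws for Recurrent States in GDN-2 and KDA+

Claude

*Autonomous unpublished manuscript*

## Abstract

The channel-wise erase gate of Gated DeltaNet-2 (GDN-2) can amplify the recurrent state. Zhang et al. computed the gain of one erasure step, gave an example growing by a factor of about $1.049$ per token, and proposed KDA+, whose state energy after $T$ unit-bounded writes is at most $3T/2$. We sharpen both analyses.

For every sequence of GDN-2 gates, we express the exact $T$-step gain under worst-case keys as a convex program in $T$ scalar variables. In key dimension $n$, the maximal growth rate lies in $[\frac2{\sqrt3}(1-(4/5)^n),\frac2{\sqrt3})$. For the erase range $[0,2]$, the maximal squared gain is exactly an $n$-step Fibonacci number. For KDA+, the maximal energy is $\frac32T-\frac{n}{8(n-1)}\log T+O_n(1)$.

## 1. Introduction

> *"Little strokes fell great oaks."* (Benjamin Franklin)

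Linear attention stores its history in a matrix that is multiplied by a new transition at every token. Its long-context stability therefore depends on long matrix products. In GDN-2 [2] these transitions are non-normal, and Zhang et al. [1] traced training failures to this fact.

Their main theorem gives the spectral norm of one erase operator, and its corollary exhibits two transitions whose alternation diverges. The largest one-step norm is known to be $2/\sqrt3$, and exact one-step tests with channel-wise decay are available [3, 4]. However, **a one-step norm does not say how much amplification can be sustained.** These results leave the maximal growth rate anywhere between $1.049$ and $1.155$.

We close this gap up to an error exponentially small in the key dimension. As the key varies, the next state sweeps out a sphere whose center and radius come from nonnegative diagonal matrices. This reduces the problem to scalar recursions, one per channel. We also determine the worst-case energy of the stabilized KDA+ recurrence up to a bounded term.

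Our contributions are as follows.

- *An exact multi-step gain.* Theorem 3.2 computes the gain under worst-case keys for any horizon and any prescribed erase and decay gates.
- *Sharp growth rates.* Theorem 3.3 treats every erase range within $[0,2]$. At the dimension $n=128$ used in [1], it fixes the growth rate to within $5\cdot10^{-13}$. Corollary 3.4 locates the critical decay cap.
- *A sharp bound for KDA+.* Theorem 4.1 improves the bound of [1] for every $T$ and gives a matching construction.

## 2. Preliminary

We work with one head, of key dimension $n\ge2$ and any value dimension. Keys $k_t$ are unit vectors. The erase and decay gates are $B_t=\operatorname{Diag}(b_t)$ and $D_t=\operatorname{Diag}(d_t)$, with $d_t\in[0,1]^n$. The gated value satisfies $\|z_t\|\le V$. Unmarked norms are Euclidean or spectral, and logarithms are natural.

Gates range over closed intervals. By continuity, every supremum at a fixed horizon is the same for open intervals.

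### 2.1 Gated DeltaNet-2

The recurrence is

$$
S_t=M_tS_{t-1}+k_tz_t^\top,\qquad M_t=(I-k_tk_t^\top B_t)D_t. \tag{1}
$$

The default erase range is $[0,1]$, and the negative-eigenvalue variant uses $[0,2]$ [2]. For the default range, put $\mu=k^\top Bk$ and $\gamma=\|Bk-\mu k\|$. Theorem 3.1 of [1] states that

$$
\|I-kk^\top B\|=\tfrac12\Big(\sqrt{\mu^2+\gamma^2}+\sqrt{(2-\mu)^2+\gamma^2}\Big).
$$

The divergent example in [1] has gain $(1+3\sqrt2)/5\approx1.049$ per token before decay.

### 2.2 KDA+

For $b_t\in[0,1]^n$, let $u_t=B_t^{1/2}k_t$ and $\Lambda_t=(I-D_t^2)^{1/2}$. The recurrence is

$$
S_t=(I-u_tu_t^\top)D_tS_{t-1}+\big(u_t+\Lambda_t(k_t-u_t)\big)z_t^\top. \tag{2}
$$

Proposition 4.2 of [1] gives $\|S_T\|_F^2\le\frac32TV^2$ when $S_0=0$.

## 3. Understanding Multi-Step Amplification in GDN-2

We first fix the gates and maximize over the keys (Section 3.1). We then maximize over the gates as well (Section 3.2).

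### 3.1 Exact Gain of a Gate Sequence

For $b\in[0,2]^n$, define the nonnegative diagonal matrices

$$
C=(I-B/2)D,\qquad H=BD/2.
$$

**Lemma 3.1 (Reachable sphere).** *For fixed gates and $x\in\mathbb R^n$,*

$$
\{Mx:\|k\|=1\}=\{Cx+\xi:\|\xi\|=\|Hx\|\}.
$$

*Proof.* We have $M=C+(I-2kk^\top)H$, and the reflection $I-2kk^\top$ preserves length. Conversely, let $\|\xi\|=\|Hx\|$. If $\xi\ne Hx$, take $k$ parallel to $Hx-\xi$. Otherwise take $k\perp Hx$. ∎

The channels are thus coupled by only one scalar constraint per token. Write $c_{t,i}$ and $h_{t,i}$ for the diagonal entries of $C_t$ and $H_t$. Given $\lambda\in(0,\infty)^T$, define

$$
\omega_{0,i}=1,\qquad
\omega_{t,i}=\lambda_t+\frac{c_{t,i}^2\,\lambda_t\,\omega_{t-1,i}}{\lambda_t-h_{t,i}^2\,\omega_{t-1,i}}. \tag{3}
$$

Call $\lambda$ *feasible* if all these denominators are positive.

**Theorem 3.2 (Multi-step amplification in GDN-2).** *For every $T\ge1$ and all gates $b_t\in[0,2]^n$, $d_t\in[0,1]^n$,*

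$$
\max_{k_1,\dots,k_T}\|M_T\cdots M_1\|^2=\inf_{\lambda\ \mathrm{feasible}}\ \max_i\ \omega_{T,i}.
$$

*The minimization is convex.*

Appendix A.1 contains the proof. Each feasible $\lambda$ certifies an upper bound in $O(nT)$ operations, and the infimum of these bounds is exact.

The result can be exponentially smaller than the product of the worst-case one-step norms. For example, take a time-independent gate $b\in(0,1]^n$, $D_t=I$, and $\lambda_t=b_{\max}/2$. Then (3) has the fixed point $\omega_i=b_{\max}/b_i\ge1$. By monotonicity, the squared gain never exceeds $b_{\max}/b_{\min}$. This is the analogue of the constant-gate stability result for RWKV-7 [5].

### 3.2 Sharp Growth Rates

Fix $0\le b_-<b_+\le2$. Let $G_n(T)$ be the maximum of $\|M_T\cdots M_1\|$ over all keys, decays, and erase gates in $[b_-,b_+]^n$. By submultiplicativity,

$$
\rho_n:=\lim_{T\to\infty}G_n(T)^{1/T}=\inf_{T\ge1}G_n(T)^{1/T}.
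$$

This is the joint spectral radius of the transition family. Put

$$
\kappa=\left(1+\frac{(b_+-b_-)^2}{(b_++b_-)(4-b_+-b_-)}\right)^{1/2}.
$$

**Theorem 3.3 (Maximal growth).**

**(a)** *For every range, $G_n(T)\le\kappa^T$, with equality whenever $T\le n-1$. There is $c>0$, depending only on the range, such that $0\le\kappa-\rho_n\le e^{-cn}$ for all large $n$.*

**(b)** *For the range $[0,1]$ and every $n\ge2$,*

$$
\frac2{\sqrt3}\Big(1-(4/5)^n\Big)\le\rho_n<\frac2{\sqrt3}.
$$

**(c)** *For the range $[0,2]$, we have $G_n(T)^2=F_T$ for all $n\ge2$ and $T\ge1$, where*

$$
F_t=2^t\quad(0\le t<n),\qquad F_t=F_{t-1}+\dots+F_{t-n}\quad(t\ge n).
$$

*Hence $\rho_n^2$ is the unique root in $(1,2)$ of $z^n=z^{n-1}+\dots+z+1$.*

The proof is in Appendices A.2–A.4. In part (c), $F_n=2^n-1$ and $2-\rho_n^2=\rho_n^{-2n}>2^{-n}$. So neither the horizon $n-1$ nor the exponential order in part (a) can be improved for all ranges.

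The lower bound in (b) comes from a traveling wave. Each channel has gate $0$ for about four fifths of a period and gate $1$ for the rest, with the channels staggered in time. The strict upper bound has an arithmetic cause: attaining $2/\sqrt3$ forever would require an impossible identity between powers of $3$ and $4$.

Capping every decay entry at $\sqrt3/2$ is known to make the transitions non-expansive, which gives an $O(T)$ state bound [3]. This cap in fact gives a bounded state, and it is nearly necessary.

**Corollary 3.4 (Critical decay cap).** *Consider (1) with $S_0=0$, erase range $[0,1]$, and all decay entries at most $\bar d\le1$.*

1. *If $\bar d\le\sqrt3/2$, then $\sup_T\|S_T\|_F\le K_nV$, where $K_n$ depends only on $n$.*
2. *If $\bar d>\frac{\sqrt3}{2}(1-(4/5)^n)^{-1}$, then a single write followed by suitable $n$-periodic transitions produces exponential growth. All gates can be taken in $(0,1)$.*

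Appendix A.5 gives the proof. For comparison, the example in [1] requires a decay above $0.953$.

## 4. Sharp Stability Guarantees for KDA+

Let $\mathcal E_n(T)$ be the supremum of $\|S_T\|_F^2/V^2$ over all trajectories of (2) with $S_0=0$.

**Theorem 4.1 (Maximal recurrent state energy).** *For all $n\ge2$ and $T\ge1$,*

$$
\mathcal E_n(T)\le\frac{3T}2-\frac18\log T-\frac13. \tag{4}
$$

*Moreover, for every value dimension,*

$$
\mathcal E_n(T)=\frac{3T}2-\frac{n}{8(n-1)}\log T+O_n(1). \tag{5}
$$

The proof is in Appendix B. It follows that the leading constant of [1] is optimal, and that $1/8$ is the best logarithmic coefficient valid in all dimensions.

In the matching construction, the residual write adds almost one unit of energy to the weakest channel. The delta update adds about half a unit to the others. The two paths share one unit key, and the cost of this sharing produces the logarithm.

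## 5. Related Work

### 5.1 Stability of Delta-rule Models

The closest work is [1], whose one-step theorem, divergence example, and energy bound are our starting points. Urumbekov [3] records the one-step maximum $2/\sqrt3$ and builds on decay clipping and an exact non-expansiveness criterion credited there to Jianlin Su.

Wang [4] derives an exact one-step test, and also an amplifying cycle of period $n$ for query-driven erasure. That cycle concerns a different operator and gives a sufficient condition for growth. Peng et al. [5] prove stability of RWKV-7 when its erase gate is constant in time. Hartl et al. [6] bound the expected steady-state energy of DeltaNet under random inputs. Our results concern worst-case trajectories with time-varying gates.

### 5.2 Gains of Positive Systems

Recursion (3) is a scalar Riccati recursion of the kind used in robust control. The exactness of multiplier bounds under positivity is an established idea, found in Tanaka and Langbort [7] and Colombino and Smith [8]. Kim and Kojima [9] prove a related result for quadratic programs. The proof of Theorem 3.2 follows this idea. Lemma 3.1 is what makes it applicable to GDN-2, whose transitions have entries of both signs.

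## 6. Conclusion

We have computed the multi-step gain of GDN-2 under worst-case keys. Its largest one-step gain can be sustained up to an error exponentially small in the dimension. For KDA+, we have determined the maximal energy up to a bounded term.

The exact value of $\rho_n$ for the range $[0,1]$ remains open, and our strict upper bound gives no explicit gap. All statements concern admissible inputs in exact arithmetic. They do not measure how closely trained models approach these extremes.

# Appendix

## A. Proofs for GDN-2

### A.1 Exact Multi-Step Gain

*Proof of Theorem 3.2.* Let $\Gamma=\max_{k_1,\dots,k_T}\|M_T\cdots M_1\|$. For arbitrary inputs $x_0,\xi_1,\dots,\xi_T\in\mathbb R^n$, set $x_t=C_tx_{t-1}+\xi_t$ and

$$
J_{t,i}=x_{0,i}^2+\sum_{s=1}^t\frac{\xi_{s,i}^2-h_{s,i}^2x_{s-1,i}^2}{\lambda_s}.
$$

If the denominators of (3) in channel $i$ are positive through time $t$, then

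$$
\min\{J_{t,i}:x_{t,i}=y\}=y^2/\omega_{t,i}. \tag{6}
$$

This follows by induction on $t$. With $a=1/\omega_{t-1,i}-h_{t,i}^2/\lambda_t>0$, the induction step is

$$
\min_x\left[ax^2+\frac{(y-c_{t,i}x)^2}{\lambda_t}\right]=\frac{y^2}{\lambda_t+c_{t,i}^2/a}.
$$

*Upper bound.* On a GDN-2 trajectory, $\|\xi_t\|=\|H_tx_{t-1}\|$ by Lemma 3.1. Hence $\sum_iJ_{T,i}=\|x_0\|^2$. For feasible $\lambda$, (6) now gives $\Gamma^2\le\max_i\omega_{T,i}$.

*Relaxation to balls.* Suppose only that $\|\xi_t\|\le\|H_tx_{t-1}\|$ for all $t$. By Lemma 3.1, $x_t$ is a convex combination of vectors $M_tx_{t-1}$ with different keys. By induction and linearity, $x_T$ is a convex combination of vectors $M_T\cdots M_1x_0$. Thus $\|x_T\|\le\Gamma\|x_0\|$.

*Existence of multipliers.* Fix $\tau>\Gamma^2$ and define

$$
g_0=\|x_T\|^2-\tau\|x_0\|^2,\qquad g_t=\|H_tx_{t-1}\|^2-\|\xi_t\|^2\quad(1\le t\le T).
$$

For every nonzero input, at least one of these numbers is negative. Indeed, suppose $g_1,\dots,g_T\ge0$. Then $x_0\ne0$, since otherwise all inputs vanish. The preceding paragraph gives $g_0<0$.

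Restrict to nonnegative inputs, and use their squared entries $s_j$ as coordinates on the unit simplex. Each $x_{t,i}^2$ has the form $(\sum_ja_j\sqrt{s_j})^2$ with $a_j\ge0$. This is concave because each $\sqrt{s_js_l}$ is concave. Therefore all $g_t$ are concave in $s$.

For a continuous concave–convex function on a product of compact convex sets, maximum and minimum commute [10]. Apply this to $\sum_t\theta_tg_t(s)$, with $\theta$ in a simplex. We obtain $\theta$ with $\max_s\sum_t\theta_tg_t(s)<0$. After a small perturbation, all $\theta_t$ are positive. Rescale so that $\theta_0=1/\tau$, and put $\lambda_t=1/\theta_t$.

By homogeneity, every nonzero nonnegative input supported in channel $i$ satisfies

$$
J_{T,i}>x_{T,i}^2/\tau. \tag{7}
$$

This extends to signed inputs, because taking absolute values preserves their squares and cannot decrease any $x_{t,i}^2$.

*Feasibility.* Suppose that $t$ is the first time the denominator in channel $i$ is nonpositive. Take a minimizer in (6) with $x_{t-1,i}=1$, and set all later inputs to zero. Then

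$$
J_{T,i}\le1/\omega_{t-1,i}-h_{t,i}^2/\lambda_t\le0,
$$

contradicting (7). So $\lambda$ is feasible, and (6) and (7) give $\omega_{T,i}<\tau$ for every $i$. Letting $\tau\downarrow\Gamma^2$ proves the formula.

*Convexity.* The map in (3) equals

$$
\lambda+c^2\omega+\frac{c^2h^2\omega^2}{\lambda-h^2\omega}.
$$

Extended by $+\infty$ where $\lambda\le h^2\omega$, it is jointly convex and nondecreasing in $\omega\ge0$. Induction shows that each $\omega_{T,i}$ is convex in $(\lambda_1,\dots,\lambda_T)$. ∎

### A.2 Sustained Amplification

*Proof of Theorem 3.3(a) and the lower bound in (b).* Put $\theta=(b_-+b_+)/4\in(0,1)$ and $L=(1-\theta)/\theta$. Expanding each coordinate gives, for all $x,y$,

$$
\sum_i\left[1+\frac{(b_i/2-\theta)^2}{\theta(1-\theta)}\right]d_i^2x_i^2-\|y\|^2-L\left\|y-\frac{Cx}{1-\theta}\right\|^2
=\frac{\|Hx\|^2-\|y-Cx\|^2}{\theta}. \tag{8}
$$

The right side vanishes exactly when $y$ is reachable from $x$. The bracket is at most $\kappa^2$, with equality exactly when $b_i\in\{b_-,b_+\}$. Hence $\|M\|\le\kappa$ and $G_n(T)\le\kappa^T$.

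Now take $D=I$ and $b\in\{b_-,b_+\}^n$, and let $R=C/((1-\theta)\kappa)$. Then $y$ is reachable from $x$ if and only if

$$
\|y\|^2+L\|y-\kappa Rx\|^2=\kappa^2\|x\|^2. \tag{9}
$$

Let $a=(b_+-b_-)/4$, so that $a\le\min(\theta,1-\theta)$. The entries of $R$ for the gates $b_-$ and $b_+$ are, respectively,

$$
r_\uparrow=\frac1\kappa\Big(1+\frac a{1-\theta}\Big),\qquad r_\downarrow=\frac1\kappa\Big(1-\frac a{1-\theta}\Big).
$$

Since $1<\kappa^2=1+\frac{a^2}{\theta(1-\theta)}\le1+\frac a{1-\theta}$, we have $0\le r_\downarrow<1<r_\uparrow$.

*Equality for $T\le n-1$.* Choose a distribution on $\{r_\uparrow,r_\downarrow\}$ with second moment one, and draw $r_1,\dots,r_T$ independently from it. The vector

$$
(r_1^2,\ r_1^2r_2^2,\ \dots,\ r_1^2\cdots r_T^2)\in\mathbb R^T
$$

has mean $(1,\dots,1)$. By Carathéodory's theorem, this mean is a convex combination of at most $T+1$ outcomes.

Assign each such outcome to one channel as its gate sequence, and let $x_{0,i}^2$ be its weight. Unused channels start at zero. Then $\|R_t\cdots R_1x_0\|=1$ for $0\le t\le T$. By (9), $x_t=\kappa^tR_t\cdots R_1x_0$ is a GDN-2 trajectory. Thus $G_n(T)=\kappa^T$.

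*A traveling wave.* Fix $1\le m<n$ and index the channels by $j=-m,\dots,n-m-1$. Define a state $x$ and a gate $b$ by

$$
(x_j,b_j)=\begin{cases}(r_\uparrow^{\,j},\ b_-),&j<0,\\ (r_\downarrow^{\,j},\ b_+),&j\ge0,\end{cases}
$$

with $0^0=1$. Let $P$ be the cyclic shift $(Px)_j=x_{j+1}$. The vectors $Rx$ and $Px$ agree except in the last coordinate, where they equal $r_\downarrow^{n-m}$ and $r_\uparrow^{-m}$. Put

$$
\varepsilon=\frac{\max(r_\uparrow^{-m},r_\downarrow^{n-m})}{\|x\|},\qquad
\phi(\sigma)=\sigma^2+L\frac{\|\sigma Px-Rx\|^2}{\|x\|^2}.
$$

For $0\le\sigma\le1$ we have $\phi(\sigma)\le\sigma^2+L(1-\sigma)^2+L\varepsilon^2$.

Suppose that $L(1+L)\varepsilon^2\le1$, and put $s=L\varepsilon^2$. Then

$$
\phi(1-s)\le1-s+(1+L)s^2\le1\le\phi(1).
$$

So $\phi(\sigma)=1$ for some $\sigma\in[1-s,1]$. By (9), some admissible $M$ satisfies $Mx=\sigma\kappa Px$.

The transitions $M_t=P^{t-1}MP^{1-t}$ are admissible and $n$-periodic, and $M_t\cdots M_1x=(\sigma\kappa)^tP^tx$. Therefore

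$$
\rho_n\ge\kappa(1-L\varepsilon^2). \tag{10}
$$

Since $\|x\|\ge1$, the choice $m=\lfloor n/2\rfloor$ makes $\varepsilon$ exponentially small. This completes (a).

*The range $[0,1]$.* Here $\kappa=2/\sqrt3$, $L=3$, $r_\uparrow^2=4/3$, and $r_\downarrow^2=1/3$. For $n\le9$, the claimed lower bound is below one. It holds because $I$ is an admissible transition.

For $n\ge10$, take $m=\lfloor n\log_43\rfloor$ and $q=3^{\log_43-1}<4/5$. Then

$$
(3/4)^m\le\tfrac43q^n,\qquad 3^{-(n-m)}\le q^n.
$$

Also $m\ge7$ and $n-m\ge3$, so

$$
\|x\|^2\ge\sum_{j=0}^7(3/4)^j+\tfrac13+\tfrac19>4.
$$

It follows that $3\varepsilon^2\le(4/5)^n<1/4$. Thus (10) applies and gives the lower bound in (b). ∎

### A.3 The Strict Upper Bound

*Proof of the upper bound in Theorem 3.3(b).* Suppose that $\rho_n=\kappa=2/\sqrt3$. Then $G_n(T)=\kappa^T$ for all $T$, and an extremal trajectory has gain exactly $\kappa$ at each step. Compactness and a diagonal argument give an infinite trajectory with $\|x_t\|=\kappa^t$.

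Equality in (8) forces $x_t=\frac43C_tx_{t-1}$. It also forces $d_{t,i}=1$ and $b_{t,i}\in\{0,1\}$ wherever $x_{t-1,i}\ne0$. Each step therefore multiplies each coordinate by $4/3$ or $2/3$, with either choice allowed for a zero coordinate. Let $m_i(t)$ count the factors $4/3$ in channel $i$ up to time $t$. Then

$$
\sum_ix_{0,i}^2\,4^{m_i(t)}=3^t\qquad(t\ge0).
$$

On the rational span of $1$ and the numbers $x_{0,i}^2$, choose a $\mathbb Q$-linear map to $\mathbb Q$ that fixes $1$. Apply it and clear denominators. We obtain integers $N_i$ and $N\ge1$ with $\sum_iN_i4^{m_i(t)}=N3^t$ for all $t$. Subtracting consecutive equations gives

$$
3\sum_{i:\ m_i(t+1)>m_i(t)}N_i4^{m_i(t)}=2N3^t.
$$

For large $t$, only channels with $m_i(t)\to\infty$ occur on the left. Every fixed power of two therefore divides the left side for all large $t$. The exponent of two on the right is constant, a contradiction. ∎

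### A.4 The Range $[0,2]$

*Proof of Theorem 3.3(c).* Decreasing a decay entry preserves feasibility in (3) and cannot increase any $\omega_{t,i}$. By Theorem 3.2, we may take $D_t=I$. The norm of the product is convex in each $b_t$ separately, so we may also take $b_t\in\{0,2\}^n$.

Let $I_t=\{i:b_{t,i}=2\}$. Recursion (3) becomes

$$
\omega_{t,i}=\begin{cases}\lambda_t,&i\in I_t,\\ \omega_{t-1,i}+\lambda_t,&i\notin I_t,\end{cases}
\qquad\text{subject to }\lambda_t>\max_{i\in I_t}\omega_{t-1,i},
$$

where an empty maximum is zero. By monotonicity and continuity, the infimum is obtained by setting each $\lambda_t$ equal to this maximum.

Sort the current vector as $\omega_1\ge\dots\ge\omega_n$, put $\omega_{n+1}=0$, and define

$$
\Psi(\omega)_i=\omega_1+\omega_{i+1}.
$$

We claim that the sorted next vector is at most $\Psi(\omega)$ in every coordinate. This is clear if $I_t$ is empty. Otherwise let $j=\min I_t$ in the sorted order. Replacing $I_t$ by $\{j\}$ cannot decrease any entry. The sorted entries are then $\omega_i+\omega_j$ for $i<j$, and $\omega_{i+1}+\omega_j$ for $i\ge j$. Both are at most $\omega_1+\omega_{i+1}$, with equality throughout when $j=1$.

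Since $\Psi$ is monotone, $G_n(T)^2$ equals the first entry $F_T$ of the $T$-th iterate of $\Psi$ on $(1,\dots,1)$. Unrolling gives $F_t=1+\sum_{s<t}F_s=2^t$ for $t<n$, and $F_t=\sum_{j=1}^nF_{t-j}$ for $t\ge n$.

By induction, $F_t$ lies between two positive constant multiples of the $t$-th power of the stated root. This identifies $\rho_n^2$. ∎

### A.5 The Decay Cap

*Proof of Corollary 3.4.* Unrolling (1) gives $\|S_T\|_F\le V\sum_{j\ge0}\bar d^{\,j}G_n(j)$, with $G_n(0)=1$. The series converges at $\bar d=\sqrt3/2$ because $\rho_n<2/\sqrt3$. This proves the first claim.

For the second, the hypothesis forces $n\ge10$. Choose a scalar decay $d<\bar d$ with $d\kappa(1-(4/5)^n)>1$, and apply it to the traveling wave. The period product has the eigenvalue $(d\sigma\kappa)^n>1$.

Move the erase gates slightly into $(0,1)$. By continuity, the new period product still has an eigenvalue of modulus greater than one. Write initially along a real key that is not annihilated by a corresponding left eigenvector, and set all later values to zero. The state grows exponentially at the ends of periods. It does so between them as well, since one step has gain at most $\kappa$. ∎

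## B. Proofs for KDA+

By scaling, assume $V=1$. Write $E_t=\|S_t\|_F^2$ and $\alpha=n/(n-1)$.

### B.1 An Exact Energy Identity

Fix a step $S\mapsto S'$ with energies $E,E'$. Define

$$
f=k-u,\quad \nu=\|u\|^2,\quad \eta=u^\top f,\quad \zeta=u^\top\Lambda f,
$$

$$
y=(DS)^\top u,\quad m=\|y\|,\quad \delta=z-y,\quad Z=\|z\|^2.
$$

Each $u_if_i$ is nonnegative, so $0\le\zeta\le\eta$. Also $\|f\|^2=1-\nu-2\eta\ge0$.

Put $X=DS+\Lambda fz^\top$ and $W=\Lambda S-Dfz^\top$, so that $S'=X+u\delta^\top$. Since $D^2+\Lambda^2=I$, the rows satisfy $\|X_i\|^2+\|W_i\|^2=\|S_i\|^2+f_i^2Z$. Consequently,

$$
\|S_i'\|^2-\|S_i\|^2=f_i^2Z-\|W_i\|^2+2u_i\langle X_i,\delta\rangle+u_i^2\|\delta\|^2. \tag{11}
$$

Sum over $i$ and use $X^\top u=y+\zeta z$. The *deficit* $\Delta=\frac32-(E'-E)$ is then

$$
\Delta=\psi+2(1-\nu-\zeta)(m-y^\top z)+2\zeta m+2(\eta-\zeta)Z+(1-Z)+\|W\|_F^2, \tag{12}
$$

where

$$
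\psi=2(m-\tfrac12)^2+\nu m(2-m)=2(1-\nu)(m-\tfrac12)^2+\nu(m^2+\tfrac12).
$$

Every term of (12) is nonnegative. In particular, $E_t\le3t/2$. The second expression for $\psi$ also gives $\psi\ge m^2/2$ when $m\ge1$.

### B.2 The Dimension-Free Bound

*Proof of (4).* At step $t$ we have $m^2\le\nu E_{t-1}\le3\nu t/2$.

Suppose first that $m\le1$. The function $m^3(2-m)$ is convex on $[0,1]$, so it lies above its tangent $\frac3{16}+(m-\frac12)$. Therefore

$$
\Delta_t\ge2(m-\tfrac12)^2+\frac2{3t}\Big(\frac3{16}+m-\frac12\Big)\ge\frac1{8t}-\frac1{18t^2}.
$$

The last bound also holds for $m\ge1$, since then $\Delta_t\ge1/2$. At the first step, $m=0$ and $\Delta_1\ge1/2$. Summing gives

$$
\sum_{t=1}^T\Delta_t\ge\frac12+\frac{\log T-1}8-\frac1{18}\cdot\frac34=\frac{\log T}8+\frac13.\qquad∎
$$

### B.3 A Matching Trajectory

*Proof of the lower bound in (5).* Use one value coordinate, with $z_t=1$. At the first token, take a standard basis vector as key and $b_1=\mathbf 1$. This gives a nonnegative state column with $E_1=1$.

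Given a nonnegative column $x$ of energy $E\ge1$, choose $j$ minimizing $x_j$. Then $F=E-x_j^2\ge E/\alpha\ge1/2$. Set

$$
k_i=\frac{x_i}{2F},\qquad b_i=d_i=1\qquad(i\ne j),
$$

$$
k_j=\sqrt{1-\frac1{4F}},\qquad b_j=0,\qquad d_j=\frac{x_j}{\sqrt{x_j^2+k_j^2}}.
$$

The key has unit norm. Equation (2) gives $x_i'=x_i(1+\frac1{4F})$ for $i\ne j$, and $x_j'=\sqrt{x_j^2+k_j^2}$. Hence

$$
E'=E+\frac32-\frac3{16F}\ge E+\frac32-\frac{3\alpha}{16E}.
$$

This first yields $E_t\ge t$, and then $E_t=3t/2-O(\log(t+1))$. Thus $1/E_t-2/(3t)$ is summable. Summing the displayed inequality once more gives $E_T\ge\frac32T-\frac\alpha8\log T-O(1)$. ∎

### B.4 The Sharp Logarithmic Term

A trajectory might reduce its deficit by distributing energy unevenly among the channels. We control this with a bounded potential. Put

$$
p_i=\frac{\|S_i\|^2}{E},\qquad Q=\sum_ip_i^2,\qquad K=\frac{\alpha^2}{3-\alpha}\le4.
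$$

Implicit constants below depend only on $n$, and we read $0/0$ as $0$.

**Lemma B.1.** *Let $p$ be a probability vector with $Q=\sum_i p_i^2$, and let $\pi\in\mathbb R^n$ vanish wherever $p$ does. For every $j$,*

$$
\sum_i\frac{\pi_i^2}{p_i}-K(\pi^\top p+2p_j-3Q)\ge\alpha-O\Big(|\pi_j|+\big|\textstyle\sum_i\pi_i-1\big|\Big).
$$

*Proof.* Let $a_i=p_i-1/n$ and $\tau_i=\alpha+Ka_i/2$. Drop the term $\pi_j^2/p_j$, and use $\pi_i^2/p_i\ge2\tau_i\pi_i-\tau_i^2p_i$ for $i\ne j$. Since $Q=1/n+\|a\|^2$, the left side is at least

$$
2\alpha-\sum_{i\ne j}\tau_i^2p_i-2Ka_j+3K\|a\|^2,
$$

up to the stated error. The identities $\sum_{i\ne j}p_i=1/\alpha-a_j$ and $\sum_{i\ne j}a_i=-a_j$ give

$$
\sum_{i\ne j}\tau_i^2p_i\le\alpha-\Big(\alpha^2+\frac{\alpha K}n\Big)a_j+\Big(\alpha K+\frac{K^2}4\Big)\|a\|^2.
$$

Now $\alpha/n=\alpha-1$, so $\alpha^2+\alpha K/n=2K$ and the terms linear in $a_j$ cancel. What remains is $\alpha+K(3-\alpha-K/4)\|a\|^2$. This is at least $\alpha$, because $\alpha\le2$ and $K\le4$. ∎

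**Lemma B.2.** *There are $E_*,c_*>0$, depending only on $n$, such that every step with $E,E'\ge E_*$ satisfies*

$$
\Delta-\frac{3K}{16}(Q'-Q)\ge\frac{3\alpha}{16E}-\frac{c_*}{E^{3/2}}. \tag{13}
$$

*Proof.* Fix a sufficiently small absolute constant $\Delta_*>0$.

*Case 1: $\Delta>\Delta_*$.* We have

$$
S'-S=(D-I)S+\Lambda fz^\top+u\delta^\top.
$$

Here $\|(I-D)S\|_F\le\|\Lambda S\|_F\le\|W\|_F+1$. Appendix B.1 gives $\|W\|_F^2\le\Delta$ and $m^2\le1+2\Delta$. Thus $\|S'-S\|_F=O(1+\sqrt\Delta)=O(\Delta)$.

Since $Q$ is a Lipschitz function of $S/\|S\|_F$, it follows that $|Q'-Q|=O(\Delta/\sqrt E)$. For large $E_*$, the left side of (13) is at least $\Delta_*/2$, which exceeds the right side.

*Case 2: $\Delta\le\Delta_*$.* Identity (12) forces $m<1$, and then $m=\frac12+O(\sqrt\Delta)$. Its remaining terms show that

$$
\nu,\quad \zeta,\quad 1-Z,\quad \eta,\quad m-y^\top z,\quad \|W\|_F^2
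$$

are all $O(\Delta)$. Hence

$$
\|y-z/2\|^2=(m-\tfrac12)^2+(m-y^\top z)-\tfrac14(1-Z)=O(\Delta).
$$

In particular, $\|\delta\|=\frac12+O(\sqrt\Delta)$ and $y^\top\delta=Z/4-\|y-z/2\|^2=\frac14+O(\Delta)$.

Define $\pi_i=4u_i\langle(DS)_i,\delta\rangle$. Cauchy–Schwarz and the bound $\Delta\ge\nu m(2-m)$ give

$$
\sum_i\pi_i=1+O(\Delta),\qquad
\sum_i\frac{\pi_i^2}{p_i}\le16\|\delta\|^2\nu E\le\frac{16}3\big(1+O(\sqrt\Delta)\big)\Delta E. \tag{14}
$$

Equation (11) gives

$$
E'(p_i'-p_i)=f_i^2+\tfrac12\pi_i-\tfrac32p_i+O(\Delta). \tag{15}
$$

Since $E'=E+O(1)$, we obtain $E|Q'-Q|=O(1+\sqrt{\Delta E})$. Thus (13) holds whenever $\Delta E$ exceeds a sufficiently large constant.

Otherwise $\Delta=O(1/E)$ and $\|\pi\|=O(1)$. Then (15) yields

$$
E(Q'-Q)=\pi^\top p+2\sum_jf_j^2p_j-3Q+O(1/E).
$$

Moreover, $\|f\|^2=1-O(1/E)$, and

$$
\sum_jf_j^2|\pi_j|\le4\|\delta\|\sqrt E\sum_j|f_ju_j|=O(\eta\sqrt E)=O(E^{-1/2}).
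$$

Average Lemma B.1 over $j$ with weights $f_j^2/\|f\|^2$. This gives

$$
\sum_i\frac{\pi_i^2}{p_i}-KE(Q'-Q)\ge\alpha-O(E^{-1/2}).
$$

By (14), the first sum is at most $\frac{16}3\Delta E+O(E^{-1/2})$. Multiplying by $3/(16E)$ proves (13). ∎

*Proof of the upper bound in (5).* Enlarge $E_*$ so that the right side of (13) is decreasing on $[E_*,\infty)$. If $E_T<E_*$, the bound is immediate.

Otherwise let $s\ge1$ be the smallest index such that $E_t\ge E_*$ for all $s\le t\le T$, and put $N=T-s+1$. Since $E_{s-1}<E_*$ and each step adds at most $3/2$, we have $E_{s+i}\le E_*+\frac32(i+1)$.

Sum (13) over the last $N-1$ steps. The differences of $Q\in[0,1]$ telescope, so the deficits sum to at least $\frac\alpha8\log N-O(1)$. Therefore

$$
E_T\le\frac32N-\frac\alpha8\log N+O(1)\le\frac32T-\frac\alpha8\log T+O(1).
$$

The last inequality holds because $\frac32N-\frac\alpha8\log N$ is increasing for $N\ge1$. Together with Appendices B.2 and B.3, this proves Theorem 4.1. ∎
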